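# Load Balancing from Acknowledgments Alone: Indexability and Optimal Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a dispatcher that routes Poisson arrivals to $N$ exponential servers and learns a server's backlog only from the acknowledgment of a job sent there. Chadaga and Modiano modeled this feedback as a restless bandit with an unlimited supply of jobs, and left random arrivals open. We treat random arrivals, with mean response time as the objective and no exogenous traffic. First, the average-reward single-arm problem has a threshold solution and is Whittle indexable. Second, for finitely many server speeds in fixed proportions and a fixed subcritical load, Whittle's relaxation gives the exact optimal delay as $N\to\infty$. A policy built from the thresholds attains it within $O(N^{-1/2+\eta})$ for every $\eta>0$. Third, for unit-rate servers at load $1-\epsilon$, the optimal delay as $\epsilon\to0$ is

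$$(1+o(1))\left(\frac1{N\epsilon}+\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right),$$

uniformly in $N$. A fixed number of extra probes per job does not improve this law. Our indexability proof rests on a concavity property of optimal waiting under Poisson departures. That property also shows that the continuous-time version of the Chadaga–Modiano blocking model is indexable for every capacity and discount rate.

## I. Introduction

A dispatcher that sees every queue should send each job to the shortest one when the servers are identical and exponential [2]. In a large system this information is expensive, and much of the load balancing literature asks how little of it is enough. One source needs no additional messages: a server can report its backlog when it acknowledges a job. The dispatcher must then add a job to a queue in order to see it.

Chadaga and Modiano [1] formulated this problem as a restless multi-armed bandit (RMAB), in which the state of an arm is its last observation and the age of that observation. Their dispatcher always has jobs available, sends them in batches, and maximizes discounted throughput. They proved indexability when every dispatch fills the queue, so that the state resets. For a blocking model without resets, they proved it for capacity $K\le2$ or discount factor $\beta\le1/2$. They name random arrivals as an open direction. With random arrivals the natural question is how small the delay can be, and which policy achieves it.

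Earlier work with limited feedback mostly analyzes particular policies. At load $1-\epsilon$, sampling $d\ge 2$ queues per job gives mean-field delay asymptotic to $\log(1/\epsilon)/\log d$ [3], [4]. Remembering all samples gives fluid queue lengths of about $\log(1/\epsilon)/\log(d+1)$ [5]. For fixed $N$, policies based on stale estimates can be heavy-traffic optimal [9]. The general delay lower bound of [8] requires a small dispatcher memory.

The closest results are due to van der Boor, Borst and van Leeuwaarden. They bound fluid queue lengths under synchronized updates [6], and find the optimal throughput of dispatcher-driven schemes under a hard queue limit [7]. The Poisson tail behind our heavy-traffic law also governs their bounds. They do not determine the optimal mean delay.

The standard RMAB tool is Whittle's relaxation [10]. Its index exists only under indexability, and the classical optimality theorem needs a global attractor condition [11]. For partially observed arms with many hidden states, recent work gives threshold structure but leaves indexability open [12]. Our single-arm problem is also a stationary version of dynamic appointment scheduling, for which [13] gives a dynamic programming algorithm.

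Our contributions, all for exponential service without exogenous arrivals, are as follows.

- **Indexability.** With single jobs, infinite buffers and long-run average delay cost, the arm has a threshold solution and is indexable (Theorems 1 and 2).
- **Many servers.** For fixed load and finitely many speeds in fixed proportions, the relaxation gives the limiting optimal delay over all policies. An explicit policy attains it without an attractor assumption (Theorem 3).
- **Heavy traffic.** For identical servers we find the optimal delay to first order, uniformly in $N$. It is unchanged by a fixed number of extra probes per job, even with unlimited memory (Theorem 4).
- **Blocking queues.** In continuous time, the blocking model is indexable for all capacities and discount rates (Theorem 5). We do not settle the slotted version in [1].

Section II defines the system, and Section III develops the single-arm tools. Sections IV and V treat the two models, and Section VI concludes. Longer proofs are in the appendices.

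## II. Problem Formulation

There are $N$ first-in-first-out servers with infinite buffers, initially empty. Server $i$ has exponential service times of rate $\mu_i$. We generate them by independent Poisson processes of potential completions. Jobs arrive as a Poisson process of rate $\lambda N<\sum_i\mu_i$, and each is dispatched immediately. The chosen server instantly reports its backlog.

A policy $\pi$ may use all past arrival times, decisions and reports, and may randomize. Its mean delay is

$$D(\pi)=\limsup_{T\to\infty}\frac1{\lambda NT}\,\mathbb E\big[\text{total response time of the jobs arriving in }[0,T]\big].$$

We write $D^*=\inf_\pi D(\pi)$.

Let $Y_t$ be Poisson with mean $t$, and let $p_k(t)=\mathbb P(Y_t=k)$. A server is in state $(n,a)$ if it held $n$ jobs just after its last dispatch, $a$ time units ago. Its initial state is $(0,0)$. Completions since the last dispatch are invisible. Therefore, given the dispatcher's history and the arrival process, the backlog of a rate-$\mu$ server in state $(n,a)$ is distributed as

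$$(n-Y_{\mu a})^+. \tag{1}$$

A job that finds $q$ others has expected response time $(q+1)/\mu$ and moves the server to state $(q+1,0)$.

## III. Lagrangian Relaxation and the Single-Arm Decoupled Problem

Following [10], we drop the requirement that jobs be sent at arrival instants, and ask only that they be sent at total long-run rate $\lambda N$. A multiplier $\gamma$ separates the servers. Each server is paid $\gamma$ per job, is charged that job's response time, and chooses its dispatch times to maximize its average profit.

Consider a server of rate $\mu$, put $\Gamma=\mu\gamma$, and measure waits in units of $1/\mu$. If $\kappa>0$ is the optimal profit rate, the optimality equation when a job finds $q$ others is

$$h(q)+\Gamma=q+1+\min_{t\ge0}\big\{\kappa t+\mathbb E\,h((q+1-Y_t)^+)\big\},\qquad h(0)=0. \tag{2}$$

For a function $u$ on $\{0,1,\dots\}$ with $u(0)=0$, set $u(x)=-x$ for $x<0$. Write $y(x)=u(x)-u(x-1)$, so that $y(x)=-1$ for $x\le0$. Define

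$$G_n(t)=\mathbb E\,u(n-Y_t),\qquad Hu(n)=\min_{t\ge0}G_n(t).$$

With $h(q)=\kappa(u(q)+q)$ and $c=1/\kappa$, the expression in braces in (2) equals $\kappa(q+1+G_{q+1}(t))$. Hence (2) is equivalent to

$$u(q)=cq+Hu(q+1)-Hu(1),\qquad \Gamma=1+\kappa(1+Hu(1)). \tag{3}$$

Sending in state $(n,a)$ is optimal when $t=\mu a$ minimizes $G_n$ on $[\mu a,\infty)$. The arm is *indexable* if the set of such states, among those with $n\ge1$ and $a>0$, grows monotonically from empty to everything as $\gamma$ increases. The *Whittle index* of a state is the price at which it enters this set.

Everything now depends on the operator $H$. Differentiating the Poisson law gives

$$G_n'(t)=G_{n-1}(t)-G_n(t)=\mathbb P(Y_t\ge n)-\sum_{x=1}^ny(x)p_{n-x}(t). \tag{4}$$

Our first lemma is a single-crossing property of the kind used in [1], [14].

**Lemma 1 (Single crossing).** *Suppose $y(x)>0$ for $x\ge1$. For $n\ge1$, $G_n'$ has one zero $t_n>0$, and is negative before it and positive after it. This zero is continuous and strictly increasing in each of $y(1),\dots,y(n)$. With $t_0=0$, we have $t_n<t_{n+1}$ and*

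$$Hu(n+1)-Hu(n)=\int_{t_n}^{t_{n+1}}G_n'(s)\,ds>0\qquad(n\ge0).$$

*Proof.* The ratio $\mathbb P(Y_t\ge n)/p_{n-x}(t)=\sum_{j\ge0}t^{x+j}(n-x)!/(n+j)!$ increases from $0$ to $\infty$ in $t$ and decreases in $n$. Dividing (4) by $\mathbb P(Y_t\ge n)$ gives the claims about $t_n$. The last formula holds because $G_{n+1}(t_{n+1})=G_n(t_{n+1})$ by (4). ∎

Let $X_n=(n-Y_{t_n})^+$ be the backlog found after an optimal wait. A longer queue is left alone for longer, so it is not obvious that $X_n$ grows with $n$.

**Lemma 2 (Stochastic monotonicity).** *If $y(1)\ge\dots\ge y(n+1)>0$, then $X_{n+1}$ is stochastically at least $X_n$.*

The proof is in Appendix A. To apply this lemma repeatedly, we need $H$ to preserve concavity. The extended function $u$ has a convex kink at zero, so the usual preservation arguments do not apply. The next lemma is our main technical step.

**Lemma 3 (Concavity).** *If $n\ge1$, $y(1)\ge\dots\ge y(n)>0$ and $y(n+1)>0$, then*

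$$Hu(n+1)-2Hu(n)+Hu(n-1)\le e^{-t_n}\big(y(n+1)-y(n)\big)^+.$$

The proof is in Appendix B. Let $\mathcal U$ be the class of strictly increasing concave functions on $\{0,1,\dots\}$ that vanish at zero. Write $u\preceq\tilde u$ if $\tilde u-u$ is nondecreasing.

**Proposition 1.** *The operator $H$ maps $\mathcal U$ into itself and preserves $\preceq$ on $\mathcal U$.*

*Proof.* The first claim follows from Lemmas 1 and 3. For the second, let $u\preceq\tilde u$ and $u_\theta=(1-\theta)u+\theta\tilde u\in\mathcal U$. Let $X_n^\theta$ be the corresponding backlogs. The minimizers are unique and continuous in $\theta$, so the envelope theorem gives

$$H\tilde u(n)-Hu(n)=\int_0^1\mathbb E\big[(\tilde u-u)(X_n^\theta)\big]\,d\theta.$$

By Lemma 2, the integrand is nondecreasing in $n$. ∎

## IV. Model 1: Queues with Random Arrivals

### A. Threshold Optimality and Indexability

**Theorem 1.** *For every $\kappa>0$, equation (3) has a unique solution $u\in\mathcal U$. It is continuous in $\kappa$ and satisfies*

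$$c\le y(x)\le2c+\sqrt{2c}\qquad(x\ge1). \tag{5}$$

*The resulting function $\Gamma(\kappa)$ is an increasing bijection from $(0,\infty)$ to $(1,\infty)$. If $\mu\gamma=\Gamma(\kappa)$, the optimal profit rate is $\kappa$, and sending is optimal exactly when $\mu a\ge t_n(\kappa)$. If $\mu\gamma\le1$, it is optimal never to send.*

Appendix C proves this by iterating (3) from $u(q)=cq$, which also gives a way to compute the thresholds. We write $\kappa(\cdot)$ for the inverse of $\Gamma$, extended by zero to arguments at most $1$.

**Theorem 2.** *Model 1 is indexable. Each $t_n(\kappa)$, $n\ge1$, is a strictly decreasing bijection of $(0,\infty)$, and the Whittle index is*

$$W(n,a)=\Gamma(\kappa)/\mu,\qquad\text{where }t_n(\kappa)=\mu a.$$

*Proof.* Run the iteration for two values $c<\tilde c$. By Proposition 1 and induction, the increments satisfy $\tilde y(x)\ge y(x)+\tilde c-c$ for $x\ge1$ at every step, and hence in the limit. By Lemma 1, $t_n$ is strictly increasing and continuous in $c=1/\kappa$. Setting (4) to zero and using (5) gives

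$$\frac c{1+c}\le\mathbb P(Y_{t_n}\ge n)\le2c+\sqrt{2c}. \tag{6}$$

So $t_n$ takes every positive value. Since $\kappa$ increases with $\gamma$, the sending set grows as required. ∎

### B. Optimal Delay with Many Servers

Under the threshold rule, the backlogs found by successive jobs form a Markov chain that moves from $q$ to $X_{q+1}$. Let $\nu$ be its stationary law, and let $m(\kappa)=\sum_q\nu(q)t_{q+1}$ be the mean wait. At price $\gamma$, server $i$ requests jobs at rate

$$r_i=\mu_i/m(\kappa(\mu_i\gamma)),$$

with $r_i=0$ if $\mu_i\gamma\le1$. Appendix C shows that $r_i$ is continuous in $\gamma$ and tends to $\mu_i$ as $\gamma\to\infty$. We may therefore choose $\gamma^*$ with $\sum_ir_i=\lambda N$.

Actual arrivals do not occur at the requested times. The following *index-clock policy* runs the relaxed system on a virtual clock and matches its requests to the arrivals in order. The idea of following a simulated relaxed system comes from Hong, Xie, Chen and Wang [15]. Here the simulation must be coupled to a queue that is seen only through acknowledgments.

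Only servers with $r_i>0$ are used, each with its own thresholds at price $\gamma^*$. Each has a shadow backlog $\hat n$ and a stamp $U$. These are initialized independently across servers: $\mathbb P(\hat n=q+1)=\nu(q)t_{q+1}/m$, and $U$ is uniform on $(0,t_{\hat n}/\mu)$. Let $\varphi_t$ be the quantile function of $Y_t$. At each arrival:

1. Send the job to the server with the smallest stamp. Suppose that its state is $(n,a)$ and the job finds $q$ others.
2. Draw $\xi$ uniformly from $\{\xi\in(0,1):(n-\varphi_{\mu a}(\xi))^+=q\}$.
3. Replace $\hat n$ by $(\hat n-\varphi_{t_{\hat n}}(\xi))^++1$. Then add $t_{\hat n}/\mu$ to the stamp, using the new $\hat n$.

**Theorem 3.** *Fix finitely many service rates, their proportions, and a value of $\lambda$ below the mean service rate. Define*

$$D^{\rm rel}=\max_{\gamma>0}\Big\{\gamma-\frac1{\lambda N}\sum_i\kappa(\mu_i\gamma)\Big\},$$

*which does not depend on $N$. For every $\eta>0$, the index-clock policy $\pi$ satisfies*

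$$D^{\rm rel}\le D^*\le D(\pi)\le D^{\rm rel}+O(N^{-1/2+\eta}).$$

The proof is in Appendix D. Thus a single-queue equation determines the best possible many-server delay. The policy uses the level set $W=\gamma^*$ of the index. We make no optimality claim for the greedy rule that always picks the smallest current index.

### C. Optimal Delay in Heavy Traffic

Now let all $\mu_i=1$ and $\lambda=1-\epsilon$. The *probe-and-fill policy* divides the arrivals into frames of $bN$ jobs, where $b$ is a large absolute constant.

The first $N$ jobs of a frame, called probes, go to servers $1,\dots,N$ in order. Each server's *record* is set to its reported backlog, including the probe. Each remaining job of the frame goes to a server with the smallest record, and that record is increased by one.

This is a version of the synchronized-update scheme of [6] in which jobs act as probes. It needs neither a clock nor knowledge of the load.

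**Theorem 4.** *Let $\ell(x)=\log x/\log\log x$. For unit-rate servers, as $\epsilon\to0$ and uniformly in $N\ge1$,*

$$D^*=(1+o(1))\Big(\frac1{N\epsilon}+\ell(1/\epsilon)\Big).$$

*Probe-and-fill attains this value. For any fixed $d$, the lower bound remains valid if the dispatcher may also read the backlogs of $d$ servers of its choice at each arrival.*

The proof is in Appendix E. The first term is the delay of one pooled server of rate $N$. The second arises because an unobserved server can complete $k$ jobs in unit time with probability about $1/k!$, while it may be idle only a fraction $\epsilon$ of the time.

For large $N$, acknowledgments alone therefore improve on the sampling schemes of [3]–[5] with fixed $d$ by a factor of order $\log\log(1/\epsilon)$. The lower bound does not cover schemes in which servers initiate messages, such as join-the-idle-queue.

## V. Model 2: Blocking Finite Queues in Continuous Time

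We now consider the blocking arm of [1], with probes allowed at any time. Choose the time unit so that the service rate is one. A probe costs $\gamma>0$, which plays the role of the subsidy in [1], and reveals the backlog. If the queue is empty, it receives $K$ jobs and the dispatcher earns $K$. Otherwise it receives nothing. Rewards are discounted at rate $\alpha>0$.

The state is $(n,a)$ with $1\le n\le K$, where $n$ is the backlog just after the last probe. For $\gamma\ge K$ it is optimal never to probe.

**Theorem 5.** *Let $K\ge1$ and $\alpha>0$. For $0<\gamma<K$ there are thresholds $t_1<\dots<t_K$ such that probing in state $(n,a)$ is optimal exactly when $a\ge t_n$. Each $t_n$ increases strictly and continuously from $0$ to $\infty$ as $\gamma$ goes from $0$ to $K$. Hence the continuous-time blocking model is indexable.*

The proof, in Appendix F, uses Lemmas 1–3 again. It does not require closed-form thresholds.

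## VI. Conclusion

For exponential servers seen only through acknowledgments, we proved that routing Poisson arrivals is indexable under the average-delay criterion. We determined the optimal delay in the many-server limit and, for identical servers, to first order in heavy traffic uniformly in $N$. The same tools give indexability of the continuous-time blocking model.

Three questions are not resolved here: optimality of the greedy Whittle rule, exogenous arrivals, and general indexability of the slotted blocking model. For the last, the obstacle is that Lemmas 2 and 3 adjust waiting times by arbitrary real amounts.

## Appendix A: Proof of Lemma 2

The case $n=0$ is trivial. Put $t=t_n$, and choose $s>t$ with $\mathbb P(Y_s\ge n+1)=\mathbb P(Y_t\ge n)$. Let $e_k=p_{k+1}(s)-p_k(t)$ for $k\ge-1$. Then $e_{-1}>0$. For $k\ge0$, the ratio

$$\frac{p_{k+1}(s)}{p_k(t)}=\frac{se^{t-s}(s/t)^k}{k+1}$$

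is log-convex and tends to infinity. Since the $e_k$ sum to zero, they are first positive, then nonpositive, then positive.

Their partial sums $E_k=\mathbb P(Y_s\le k+1)-\mathbb P(Y_t\le k)$ therefore rise, then fall, then rise strictly to zero. They are negative during the last phase. Since $E_{n-1}=0$, we get $E_k\ge0$ for all $k\le n-1$.

Thus $X'=(n+1-Y_s)^+$ stochastically dominates $X_n$ and has the same mass at zero. Because $y$ is nonincreasing on $\{1,\dots,n+1\}$,

$$G_{n+1}'(s)=\mathbb P(X'=0)-\mathbb E[y(X');X'\ge1]\ge G_n'(t)=0.$$

Hence $t_{n+1}\le s$, and $X_{n+1}$ dominates $X'$. ∎

## Appendix B: Proof of Lemma 3

Fix $t>0$ and put $\psi(k,s)=\mathbb E(k-Y_s)^+$. For $0\le\delta\le t$, define

$$f_k(\delta)=\psi(k+1,t+\delta)+\psi(k-1,t-\delta)-2\psi(k,t).$$

Then $f_k=0$ for $k<0$, $f_0(\delta)=e^{-t-\delta}$, and $f_k(0)=p_k(t)>0$ for $k\ge0$.

*Claim.* Each $f_n$ with $n\ge1$ has a first zero $\delta_n$, and $t>\delta_1>\delta_2>\cdots$.

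We first record two facts for a fixed $\delta\in(0,t)$. The second difference of $f$ in $k$ is

$$D_k=f_{k+1}-2f_k+f_{k-1}=p_{k+1}(t+\delta)+p_{k-1}(t-\delta)-2p_k(t).$$

*(i) The sequence $(D_k)_{k\ge-1}$ has at most five sign changes.* Indeed, $(k+1)!\,e^tt^{-k}D_k$ equals

$$e^{-\delta}(t+\delta)\Big(1+\frac\delta t\Big)^k+\frac{e^\delta k(k+1)}{t-\delta}\Big(1-\frac\delta t\Big)^k-2(k+1).$$

A nonzero sum $\sum_jP_j(k)\rho_j^k$, with distinct $\rho_j>0$ and real polynomials $P_j$, has at most $\sum_j(\deg P_j+1)-1$ real zeros [16, Part V, Problem 75]. Here that number is five.

The formula also shows that $D_k>0$ for large $k$. Since $\psi(k,s)=k-s+\mathbb E(Y_s-k)^+$, the sequence $f_k$ tends to zero faster than exponentially. Being eventually strictly convex, it is eventually positive and decreasing.

*(ii) Some $f_k$ is negative.* Summing the formula for $D_k$ against $z^k$ gives

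$$\sum_{k\ge0}f_kz^k=e^{(t-\delta)(z-1)}\left(\frac{e^{\delta(z-1)}-z}{z-1}\right)^2.$$

The fraction extends continuously through $z=1$. It is negative at $z=0$ and positive for large $z$, so it vanishes at some $z>0$. As $f_0>0$, some coefficient must be negative.

We now prove the claim by induction. We have $f_1(t)=2(1+t)e^{-2t}-2e^{-t}<0$, so $\delta_1$ exists and is less than $t$.

Suppose that $\delta_1>\dots>\delta_n$ exist, and take $\delta=\delta_n$. Then $f_0,\dots,f_{n-1}>0$ and $f_n=0$. Assume that $f_{n+1}\ge0$. By (ii), some later term is negative, and after it the sequence becomes positive and then decreases to zero.

The first differences of $f$ thus start at zero and take, in order, a positive, a negative, a nonnegative, a negative, a positive and a negative value, before tending to zero. So $D_k$ takes the signs $+,-,+,-,+,-,+$ in order, contradicting (i). Hence $f_{n+1}(\delta_n)<0$, and $\delta_{n+1}<\delta_n$ exists. This proves the claim.

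To prove the lemma, take $t=t_n$ and $\delta=\delta_n$. For $x\le n+1$,

$$u(x)=-x+\sum_{l=0}^n\big(y(l+1)-y(l)\big)(x-l)^+.$$

Consequently,

$$G_{n+1}(t+\delta)+G_{n-1}(t-\delta)-2G_n(t)=\sum_{l=0}^n\big(y(l+1)-y(l)\big)f_{n-l}(\delta).$$

The term $l=0$, which comes from the convex kink, vanishes. The terms with $1\le l<n$ are nonpositive. The last term is at most $e^{-t}(y(n+1)-y(n))^+$. The left side is at least $Hu(n+1)+Hu(n-1)-2Hu(n)$, which completes the proof. ∎

## Appendix C: Proof of Theorem 1

*Existence.* Start from $u_1(q)=cq$ and put $u_{k+1}(q)=cq+Hu_k(q+1)-Hu_k(1)$. By Proposition 1, all iterates lie in $\mathcal U$ and $u_k\preceq u_{k+1}$.

Direct minimization gives $Hu(1)=t_1=\log(1+y(1))$. By concavity of $Hu_k$,

$$y_{k+1}(1)\le c+Hu_k(1)\le c+\log(1+y_{k+1}(1)).$$

Since $x-\log(1+x)\ge x^2/(2+2x)$ for $x\ge0$, every iterate satisfies (5). The iterates therefore converge to a solution.

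*The threshold chain.* Any solution in $\mathcal U$ has $y(x)\ge c$ for $x\ge1$, so the lower bound in (6) holds for it. Its chain is irreducible, rises by at most one per step, and jumps to zero with probability at least $c/(1+c)$ from every state. Hence $\nu([q,\infty))\le(1+c)^{-q}$.

Let $P$ be the transition kernel. Coupling the jumps to zero shows, for any $g$ of at most linear growth, that

$$|P^jg(q)-\nu g|\le C(1+q+j)(1+c)^{-j}. \tag{7}$$

Also $G_n(t)\ge t-n$, so $t_n\le n+Hu(n)\le n(1+t_1)$. Integrating (2) against $\nu$ gives

$$\Gamma(\kappa)=\sum_q\nu(q)(q+1)+\kappa m(\kappa). \tag{8}$$

*Uniqueness and continuity.* Let $(\tilde h,\tilde\Gamma)$ be a second solution and put $w=h-\tilde h$. Then $w+\Gamma-\tilde\Gamma\ge Pw$. Integrating against $\nu$ gives $\Gamma\ge\tilde\Gamma$, and symmetry gives equality. It follows that $w=Pw$, so $w=0$ by (7). Uniqueness and the bounds (5) imply continuity in $\kappa$.

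Using the thresholds for $\kappa$ in equation (2) for $\kappa'<\kappa$ gives $\Gamma(\kappa')\le\Gamma(\kappa)-(\kappa-\kappa')m(\kappa)$. So $\Gamma$ is strictly increasing. Its limits follow from $\Gamma=1+\kappa(1+\log(1+y(1)))$ and (5).

*The mean wait.* The locally uniform geometric tails and uniqueness of $\nu$ show that $m$ is continuous. Stationarity of the mean backlog gives

$$m=1+\sum_q\nu(q)\,\mathbb E(Y_{t_{q+1}}-q-1)^+>1.$$

By (8), $t_1\le m\le1+c+t_1$. Hence $m\to\infty$ as $\kappa\to0$, and $m\to1$ as $\kappa\to\infty$. This gives the properties of $r_i$ used in Section IV-B.

*Optimality.* Consider a rule that sends $J$ jobs during $[0,T]$, with $\mathbb EJ^2<\infty$. Let them find backlogs $Q_1=0,Q_2,\dots,Q_J$, and set $Q_J=0$ if $J=0$. Apply (1) and (2) between successive dispatches and sum:

$$\mathbb E\sum_{k\le J}(\Gamma-Q_k-1)\le\kappa\mu T+\Gamma+\mathbb Eh(Q_J).$$

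Since $Q_{k+1}\le Q_k+1$, we have $\sum_{k\le J}(Q_k+1)\ge Q_J^2/2$. Also $\mathbb EJ\le\mathbb EQ_J+1+\mu T$. So either the left side is negative or $\mathbb EQ_J=O(\sqrt T)$. As $h$ grows linearly, in both cases

$$\mathbb E\sum_{k\le J}\Big(\gamma-\frac{Q_k+1}\mu\Big)\le\kappa T+O(\sqrt T). \tag{9}$$

By (8), the threshold rule earns profit at rate $\kappa$. Lemma 1 gives the optimal action in every state. If $\mu\gamma\le1$, no job has positive expected profit. ∎

## Appendix D: Proof of Theorem 3

Summing (9) over the servers shows that $D(\pi)\ge\gamma-(\lambda N)^{-1}\sum_i\kappa(\mu_i\gamma)$ for every policy and every $\gamma$. It remains to analyze the index-clock policy.

Constants below do not depend on $N$, $k$ or $l$. We use Burkholder's inequality in the following form: for $p\ge2$, a sum of $l$ martingale differences with $L^p$ norms at most $A$ has $L^p$ norm at most $C_pA\sqrt l$.

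*Step 1: the shadows.* By (1), each $\xi$ is uniform given the past and the arrival process. The server that receives it is determined by the initial values and earlier draws, and every server in use is chosen infinitely often.

The shadows are therefore independent threshold chains, independent of the arrivals. By the initialization, the successive stamps of server $i$ form a stationary point process of rate $r_i$. The $j$th arrival is matched with the $j$th smallest of all stamp values.

Fix a server in use and drop its subscript. For its $k$th job, let $U_k$ be the stamp, $T_k$ the arrival time, and $Q_k,\hat Q_k$ the true and shadow backlogs found. Then $U_{k+1}-U_k=t_{\hat Q_k+1}/\mu$, and $\hat Q_k$ has uniformly bounded moments of every order.

By (7), the function $g(q)=t_{q+1}-m$ can be written as $v-Pv$ with $v$ of linear growth. Sums of $g$ along the chain are thus martingales plus two boundary terms. For every $p\ge2$ we obtain

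$$\|U_{k+l}-U_k-l/r\|_p\le C_p\sqrt l. \tag{10}$$

Let $R(s)$ count this server's stamps in $(0,s]$. Since $\{R(s)\ge l\}=\{U_l\le s\}$ and $U_1$ has all moments, (10) and Markov's inequality give

$$\mathbb P(|R(s)-rs|>x)\le C_p\big((1+s+x)/x^2\big)^{p/2}\qquad(x\ge2).$$

As $p$ is arbitrary, $\|R(s)-rs\|_p\le C_p(1+\sqrt s)$. By stationarity this holds for every interval of length $s$.

*Step 2: the clocks.* Let $L$ count the stamps of all servers in $(U_k,U_{k+l}]$. Condition on the fixed server's shadow. The other servers' counts are then independent, and $\sum_ir_i=\lambda N$. Step 1 gives

$$\|L-\lambda N(U_{k+l}-U_k)\|_p\le C_p\sqrt{Nl}.$$

Given all stamps, $T_{k+l}-T_k$ is a sum of $L$ independent exponentials of rate $\lambda N$. Therefore

$$\|(T_{k+l}-T_k)-(U_{k+l}-U_k)\|_p\le C_p\sqrt{l/N}. \tag{11}$$

*Step 3: the backlogs.* Use the draw $\xi$ made at job $k+1$ to define

$$S_k=\varphi_{\mu(T_{k+1}-T_k)}(\xi),\qquad \hat S_k=\varphi_{\mu(U_{k+1}-U_k)}(\xi).$$

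By construction, $Q_{k+1}=(Q_k+1-S_k)^+$ and $\hat Q_{k+1}=(\hat Q_k+1-\hat S_k)^+$. Poisson quantiles are monotone in the mean, so (11) gives $\mathbb E|S_k-\hat S_k|\le C/\sqrt N$.

The variables $S_j-\mu(T_{j+1}-T_j)$ are martingale differences with bounded moments. Together with (10) and (11), this gives $\|\sum_{j=k-l}^{k-1}S_j-ml\|_p\le C_p\sqrt l$. Since $m>1$,

$$\mathbb P\Big(\sum_{j=k-l}^{k-1}S_j<l\Big)\le C_pl^{-p/2}.$$

Lindley's formula gives $Q_k=\max_{0\le l<k}\big(l-\sum_{j=k-l}^{k-1}S_j\big)$, and $\hat Q_k$ is at least the same expression with $\hat S_j$. Splitting the maximum at $l_0$, we get for $p>4$

$$\mathbb EQ_k\le\mathbb E\hat Q_k+Cl_0/\sqrt N+C_pl_0^{2-p/2}.$$

Take $l_0=\lceil N^\eta\rceil$ and $p$ large. Then $\limsup_k\mathbb E(Q_k+1)\le\sum_q\nu(q)(q+1)+O(N^{-1/2+\eta})$.

Finally, fix $r'>r$. For large $T$ and $k>r'T$, (10) and (11) give $\mathbb P(T_k\le T)\le C_pk^{-p/2}$, while $Q_k+1\le k$. Such jobs therefore contribute nothing to the long-run cost. Letting $r'\downarrow r$ and using (8), server $i$ incurs response time at rate at most

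$$r_i\gamma^*-\kappa(\mu_i\gamma^*)+O(N^{-1/2+\eta}).$$

Sum over $i$ and divide by $\lambda N$. This matches the lower bound, and also shows that the maximum defining $D^{\rm rel}$ is attained at $\gamma^*$. ∎

## Appendix E: Proof of Theorem 4

Let $Z(t)$ be the total backlog and $I(t)$ the fraction of idle servers.

### Lower bound

Allow $d$ extra readings per arrival, and suppose $D(\pi)<\infty$. The total response time of the jobs arriving by $T$ is at least $\int_0^TZ(t)\,dt$. Hence the time-averaged laws of $(Z(t),I(t))$ have a limit point $(Z,I)$ with $\mathbb EZ\le\lambda ND(\pi)$.

Equating the rates of up-crossings and down-crossings gives

$$\mathbb P(Z=z)=\lambda\mathbb P(Z=z-1)+\mathbb E[I;Z=z]\qquad(z\ge0).$$

Thus $\mathbb EI=\epsilon$, and we obtain a decomposition of Fuhrmann–Cooper type [17]. Namely, $Z$ is distributed as $Z_1+Z_2$ with independent terms, where

$$\mathbb P(Z_1=z)=\epsilon\lambda^z,\qquad \mathbb P(Z_2=z)=\mathbb E[I;Z=z]/\epsilon.$$

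In particular,

$$D(\pi)\ge\frac1{N\epsilon}+\frac{\mathbb EZ_2}N. \tag{12}$$

Fix $\eta\in(0,1/4)$ and an integer $k\ge1$. Put $s=\eta/(d+1)$ and $z=(1-2\eta)kN$. If $Z(t)\le z$, at least $2\eta N$ servers hold at most $k$ jobs. In expectation, at most $\eta N$ servers are read or sent a job during $(t,t+s]$.

Given the full past at time $t$, the event that a server is left untouched is independent of its own potential completions after $t$. An untouched server with at most $k$ jobs therefore empties with probability at least $p_k(s)$. So

$$\mathbb EI(t+s)\ge\eta\,p_k(s)\,\mathbb P(Z(t)\le z).$$

Passing to the limit gives $\mathbb P(Z\le z)\le\epsilon/(\eta p_k(s))$.

Let $M=\min(N,1/\epsilon)$. Since $\mathbb P(Z_1\le N)\ge1-e^{-N\epsilon}\ge\epsilon M/2$, independence gives

$$\mathbb P(Z_2\le z-N)\le\frac2{\eta Mp_k(s)}.$$

For $k=\lfloor(1-\eta)\ell(M)\rfloor$ we have $p_k(s)=M^{-1+\eta+o(1)}$, so this probability tends to zero as $M\to\infty$. As $\eta$ is arbitrary, $\mathbb EZ_2/N\ge(1-o(1))\ell(M)$.

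If $N\epsilon\log(1/\epsilon)\ge1$, then $\ell(M)\sim\ell(1/\epsilon)$. Otherwise $\ell(1/\epsilon)=o(1/(N\epsilon))$. In both cases (12) gives the lower bound.

### Upper bound

Assume $\lambda\ge0.9$. Let $P_{i,j}$ be the record of server $i$ at the end of frame $j$, and put $L_j=\min_iP_{i,j}$. Let $S_{i,j}$ count the potential completions of server $i$ between its probes in frames $j$ and $j+1$. This interval consists of exactly $bN$ interarrival gaps. Define

$$V_j=\Big(\sum_i(S_{i,j}-b/4)^+-(b-1)N\Big)^+,$$

$$A_{i,j}=\max_{0\le l<j}\sum_{r=1}^l(b/2-S_{i,j-r}),\qquad B_j=\max_{0\le l<j}\sum_{r=1}^l(V_{j-r}-b/8).$$

Write $\bar A_j=N^{-1}\sum_iA_{i,j}$.

*Step 1: a pathwise bound.* The probe of frame $j+1$ reports at least $L_j+1-S_{i,j}$. A server that then receives a fill job ends the frame with record at most $L_{j+1}+1$. Counting the fill jobs gives

$$(b-1)N\le\sum_i\big(S_{i,j}-(L_j-L_{j+1})\big)^+.$$

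At least one term is positive, so $L_j-L_{j+1}\le b/4+V_j$.

Let $j-l$ be the last frame, up to $j$, in which the record of server $i$ ended at most one above the minimum. Frame $1$ has this property. In the later frames the server receives only its probes, and each probe finds it busy. So for $l\ge1$,

$$P_{i,j}\le L_{j-l}+1+l-\sum_{r=1}^{l-1}S_{i,j-r}.$$

Also $L_{j-l}-L_j\le3bl/8+B_j$. For $b\ge8$ we conclude that $P_{i,j}-L_j\le b+A_{i,j}+B_j$. This holds for $l=0$ as well.

From the end of frame $j$ to the end of frame $j+1$, we have $Z\le\sum_iP_{i,j}+bN$. If server $i$ is idle at such a time, then $L_j\le S_{i,j}+S_{i,j+1}$. Hence its idleness implies

$$Z/N\le\Xi_{i,j}:=2b+\bar A_j+B_j+S_{i,j}+S_{i,j+1}. \tag{13}$$

*Step 2: tails.* Let $e^\theta<1+\lambda$. During one gap, the total potential completions of $n$ specified servers have moment generating function

$$\Big(1-\frac{n(e^\theta-1)}{\lambda N}\Big)^{-1}\le\Big(1-\frac{e^\theta-1}\lambda\Big)^{-n/N},$$

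by Bernoulli's inequality. Different gaps are independent. So for any finite set $\mathcal A$ of pairs $(i,j)$,

$$\mathbb E\exp\Big(\theta\sum_{\mathcal A}S_{i,j}\Big)\le\Big(1-\frac{e^\theta-1}\lambda\Big)^{-b|\mathcal A|}. \tag{14}$$

Take $\theta=-\log2$ and bound each maximum in $A_{i,j}$ by a sum. For $b\ge12$,

$$\mathbb E\,2^{N\bar A_j}\le\Big(\sum_{l\ge0}(8/9)^{bl/2}\Big)^N\le2^N.$$

Therefore $\mathbb P(\bar A_j>1+x)\le2^{-Nx}$.

Next fix an absolute $\theta>0$ so small that the right side of (14) is at most $e^{9\theta b|\mathcal A|/8}$. Writing the sum of positive parts as a maximum over subsets of servers, we get for large $b$

$$\mathbb E\exp\Big(\theta\Big[\sum_i(S_{i,j}-b/4)^+-(b-1)N\Big]\Big)\le2^Ne^{-\theta(b/8-1)N}\le e^{-N}.$$

Thus $\mathbb P(V_j>0)\le e^{-N}$ and $\mathbb Ee^{\theta V_j}\le2$. The $V_j$ with even indices are independent, as are those with odd indices. By Cauchy–Schwarz, for large $b$ and $x\ge0$,

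$$\mathbb P\Big(\sum_{r=1}^l(V_{j-r}-b/8)>x\Big)\le\min\{le^{-N},\,e^{-2l-\theta x/2}\}.$$

Taking the geometric mean and summing over $l\ge1$ gives $\mathbb P(B_j>x)\le e^{-N/2-\theta x/4}$.

Finally, for $1\le z\le1+0.45N$,

$$\mathbb E\,z^{S_{i,j}+S_{i,j+1}}=\Big(1-\frac{z-1}{\lambda N}\Big)^{-2bN}\le e^{5bz}. \tag{15}$$

*Step 3: the mean backlog.* We use the drift method [18]. For $k\ge0$, put $\sigma_k=\sup_{i,j}\mathbb E(\Xi_{i,j}-k)^+$. By (13), $\mathbb E[I(Z-kN)^+]\le N\sigma_k$ just before every arrival after the first frame.

Poisson arrivals see time averages. Arrivals numbered above $2\lambda NT$ contribute negligibly to $[0,T]$, since the $n$th arrival sees fewer than $n$ jobs. The long-run time average of $\mathbb E[I(Z-kN)^+]$ is therefore at most $2N\sigma_k$.

The drift of $(Z-kN)^2/2$ is at most $N(I-\epsilon)(Z-kN)+N$. Integrating gives

$$\limsup_{T\to\infty}\frac1{NT}\int_0^T\mathbb EZ(t)\,dt\le k+\frac1{N\epsilon}+\frac{2\sigma_k}\epsilon. \tag{16}$$

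The system regenerates when it is empty and the next arrival begins a frame. From states with bounded $Z$, it is in this state one time unit later with probability bounded below. By (16), the regeneration cycle thus has finite mean. In each cycle the total response time equals $\int Z$, so the renewal–reward theorem shows that the left side of (16) equals $\lambda D(\pi)$.

It remains to choose $k$. Put $\Lambda=\log(1/\epsilon)$.

If $N\ge\Lambda^2$, take $z=\ell(1/\epsilon)$ in (15) and $k=2b+2+(1+\eta)z$, with $\eta>0$ fixed. Step 2 gives

$$\sigma_k\le O(e^{-N/2})+e^{-(1+\eta-o(1))\Lambda}=o(\epsilon).$$

If $N<\Lambda^2$, take $z=1.4$. Then Step 2 gives $\sigma_k\le Ce^{-k/C}$ for an absolute constant $C$. Some $k=O(\Lambda)=o(1/(N\epsilon))$ therefore makes $\sigma_k\le\epsilon$.

Substituting in (16) and letting $\eta\downarrow0$ completes the proof. ∎

## Appendix F: Proof of Theorem 5

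Let $V(n)\ge0$ be the optimal value in state $(n,0)$. Put $w(q)=V(q)-\gamma$ for $q\ge1$, and $w(0)=K-\gamma+V(K)>0$. Then

$$V(n)=\sup_{t\ge0}e^{-\alpha t}\,\mathbb E\,w((n-Y_t)^+).$$

For $1\le x\le K$, define

$$y(x)=-\frac{\alpha w(x)+w(x)-w(x-1)}{\alpha w(0)}.$$

Let $u$ have these increments, extended to negative arguments as in Section III. Put $F_n(t)=-G_n'(t)=\mathbb E\,y(n-Y_t)$.

The derivative in $t$ of the expression under the supremum is $\alpha w(0)e^{-\alpha t}F_n(t)$. Since $V(n)-w(n)=\gamma$,

$$\sup_{t\ge0}\int_0^te^{-\alpha s}F_n(s)\,ds=c:=\frac\gamma{\alpha w(0)}\qquad(1\le n\le K). \tag{17}$$

The left side depends only on $y(1),\dots,y(n)$. As a function of $y(n)$, it is continuous, goes from $0$ to $\infty$, and increases strictly where it is positive. Hence (17) determines $y$ uniquely as a function of $c>0$.

The value $w(0)$ is continuous and nonincreasing in $\gamma$, and tends to zero as $\gamma\uparrow K$. So $c$ increases strictly and continuously from $0$ to $\infty$. It suffices to study the dependence on $c$.

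*Step 1: positivity.* Since $c>0$ and $F_{n+1}(s)\to-1$, the supremum for $n+1$ is attained at some $t\in(0,\infty)$, where $F_{n+1}(t)=0$. Using $F_{n+1}'=F_n-F_{n+1}$ and integrating by parts gives

$$y(n+1)=(1+\alpha)c-\int_0^te^{-\alpha s}F_n(s)\,ds\ge\alpha c.$$

Lemma 1 now gives the ordered thresholds. The same identity becomes

$$y(n+1)=\alpha c+c\,\mathbf 1\{n=0\}+\int_{t_n}^{t_{n+1}}e^{-\alpha s}G_n'(s)\,ds. \tag{18}$$

*Step 2: concavity.* Suppose $1\le n<K$ and $y(1)\ge\dots\ge y(n)$. Compare the discount factors in (18) with $e^{-\alpha t_n}$, and apply Lemmas 1 and 3:

$$\begin{aligned}y(n+1)-y(n)&\le e^{-\alpha t_n}\big(Hu(n+1)-2Hu(n)+Hu(n-1)\big)\\&\le e^{-(1+\alpha)t_n}\big(y(n+1)-y(n)\big)^+.\end{aligned}$$

This forces $y(n+1)\le y(n)$. By induction, $y$ is nonincreasing on $\{1,\dots,K\}$, so Lemma 2 applies.

*Step 3: monotonicity in $c$.* For positive $y$, the left side of (17) is continuously differentiable. Its derivative in $y(j)$, for $j\le n$, is

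$$M_{nj}=\int_0^{t_n}e^{-\alpha s}p_{n-j}(s)\,ds.$$

This Jacobian is triangular with positive diagonal. Hence $y$ is differentiable in $c$, and its derivative $\dot y$ satisfies $\sum_{j\le n}M_{nj}\dot y(j)=1$.

Let $g_k$ be the quantile function of the gamma density $s\mapsto p_k(s)$, so that $g_{k+1}\ge g_k$. Since $\int_0^{t_n}p_{n-j}(s)\,ds=\mathbb P(X_n<j)$,

$$M_{nj}=\int_0^{\mathbb P(X_n<j)}e^{-\alpha g_{n-j}(v)}\,dv.$$

The integrand decreases with $n$, and by Lemma 2 so does the upper limit. Thus $M_{n+1,j}\le M_{nj}$. Subtracting consecutive equations gives

$$M_{n+1,n+1}\,\dot y(n+1)=\sum_{j\le n}(M_{nj}-M_{n+1,j})\,\dot y(j).$$

Since $\dot y(1)>0$, induction gives $\dot y\ge0$. By Lemma 1, every $t_n$ is continuous and strictly increasing in $c$.

As $c\to0$, equation (17) for $n=1$ gives $y(1)\to0$. Then all $y(j)\to0$, and $t_n\to0$ by (4). As $c\to\infty$, the bound $y(j)\ge\alpha c$ gives $t_n\to\infty$. ∎
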